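\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mca}{\mathcal{M}^{\otimes}_{ca}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sd}{sd}

\title{Time Enough: Learning with Timed Reward Machines\\ at Every Discount Factor and with Optimal Clock Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timed reward machines (TRMs) let the rewards of a reinforcement learning agent depend on when it acts. Roy et al.\ showed that, over a bounded horizon, Q-learning on a corner-point abstraction yields an $\varepsilon$-optimal real-time policy for \emph{some} discount factor, which depends on $\varepsilon$. We prove this for \emph{every} discount factor $\gamma$, over an infinite horizon, with one Q-table serving all $\varepsilon$. We then determine how precise the agent's clock must be. If delays are multiples of $1/\kappa$, the worst-case loss with three or more clocks is of order $\kappa^{-\beta}/(1-\gamma)$, where $\beta=\ln(1/\gamma)/\ln(\varphi/\gamma)$ and $\varphi$ is the golden ratio. A positional policy read off the same Q-table attains this rate, and no policy improves on it. With one and two clocks the rates are $1/\kappa$ and $(\log\kappa)/\kappa$. Finally, we give a finite-sample guarantee that is only logarithmic in the size of the abstraction.
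\end{abstract}

\section{Introduction}
In reinforcement learning (RL), a task is communicated to the agent through rewards. Reward machines~\cite{icarte} describe rewards that depend on the order of past events. Timed reward machines (TRMs), introduced by Roy, Majumdar, Raha, Parker and Kwiatkowska~\cite{roy}, add the clocks of timed automata~\cite{ad}, so that deadlines and waiting periods can be expressed too. The agent chooses a delay before each action, and rewards are discounted by elapsed time.

With real-valued delays there are infinitely many states and actions, and an optimal policy need not exist. Roy et al.\ therefore learn on a finite \emph{corner-point abstraction}. Their main result~\cite[Theorem~4]{roy} says that, given $\varepsilon>0$, this yields an $\varepsilon$-optimal policy for some discount factor $\gamma<1$. The proof linearizes $\gamma^t$ over a bounded horizon, so $\gamma$ must approach $1$ as $\varepsilon$ shrinks or the horizon grows. Thus the theorem does not cover a discount factor fixed by the task. It also leaves open how accurately the resulting delays must be timed.

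\begin{example}\label{ex:intro}
Two clocks mark the ends of a short window within each time unit. The agent must act strictly inside the window, and so cuts it in two. The environment then picks one part at random as the next window. With real-valued delays the agent can go on forever. With $\kappa$ clock ticks per time unit, it typically runs out of room after $O(\log\kappa)$ steps.
\end{example}

In this paper, we strengthen the theorem of Roy et al.\ in three ways.

First, we show that the abstraction preserves the optimal value \emph{exactly}, for every $\gamma\in(0,1)$ (Section~\ref{sec:rt}). The horizon is infinite, rewards have arbitrary signs, and the comparison is with all history-dependent randomized policies. One learned Q-table gives a positional $\varepsilon$-optimal policy for every $\varepsilon$.

Second, we execute the learned policy with the coarsest clock that the worst case allows (Section~\ref{sec:grid}). Let $\varphi=(1+\sqrt5)/2$. For fixed $\gamma$ and rewards in $[-1,1]$, the following numbers of ticks per time unit are sufficient, and in the worst case necessary, for $\varepsilon$-optimality.
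\begin{center}
\begin{tabular}{ll}
\toprule
Setting & Ticks per time unit\\
\midrule
One clock & $\Theta(\varepsilon^{-1})$\\
Two clocks & $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$\\
Three or more clocks, deterministic environment & $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$\\
Three or more clocks, stochastic environment & $\Theta\big(\varepsilon^{-1-\ln\varphi/\ln(1/\gamma)}\big)$\\
\bottomrule
\end{tabular}
\end{center}
For $\gamma=0.999$, the value used in the experiments of~\cite{roy}, the last exponent is about $482$. Learning by uniform discretization needs an action for every tick, whereas the size of the corner-point abstraction depends on neither $\varepsilon$ nor $\gamma$.

Third, we bound the number of environment samples needed when each sample is reused counterfactually (Section~\ref{sec:ci}).

\subsection{Related Work}
We begin with the closest results. Section~\ref{sec:disc} compares the techniques.

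\paragraph{Corner Points and Digitization.}
The corner-point abstraction is due to Bouyer, Brinksma and Larsen~\cite{bbl}. Fahrenberg and Larsen~\cite{fl} proved it sound for time-discounted costs in non-probabilistic timed automata, and our first result is a stochastic counterpart of theirs. Jurdzi\'nski et al.~\cite{jknt} solve expected-price problems for probabilistic timed automata, with discounting applied per transition. Alur and Trivedi~\cite{at} relate discounted and average costs in such models. We use the rounding map of Henzinger, Manna and Pnueli~\cite{hmp}, which was applied to probabilistic timed automata with non-strict guards in~\cite{knps}.

\paragraph{Sampled Semantics.}
Strict guards can force behavior that no fixed sampling rate reproduces~\cite{ad,chr}, and Abdulla, Krcal and Yi~\cite{aky} decide when this happens. These results are qualitative. We know of no earlier sharp rate for the value lost by sampling.

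\paragraph{RL with Reward Machines.}
Counterfactual reuse of experience comes from~\cite{icarte} and was extended to clocks in~\cite{roy}. Lin and Zhang~\cite{lz} exploit a known untimed machine to obtain regret bounds. Our sample bound adapts the algorithm of Sidford et al.~\cite{sidford}.

\section{Preliminaries and Background}
Throughout, $\gamma\in(0,1)$ and $\lambda=\ln(1/\gamma)$, so that $\lambda\gamma\le1-\gamma\le\lambda$. The Fibonacci numbers are $F_1=F_2=1$ and $F_{n+2}=F_{n+1}+F_n$.

\subsection{Markov Decision Processes}
An environment is a labeled Markov decision process (MDP) $\mathcal M=(S,A,T,L)$. The sets $S$ of states and $A$ of actions are finite, $T(s,a,\cdot)$ is the distribution of the next state, and $L(s,a)$ is a label from a finite set.

\subsection{Q-learning}\label{sec:q}
Consider a finite MDP with rewards in which each action $a$ carries its own discount $\gamma_a\le\gamma$. Its Bellman operator is a contraction in the maximum norm. The fixed point $Q^*$ gives the optimal values, and every policy that is greedy for $Q^*$ is optimal~\cite{puterman}. After observing a step $(s,a,r,s')$, Q-learning sets
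\[
Q(s,a)\leftarrow(1-\mu)\,Q(s,a)+\mu\big(r+\gamma_a\max_{a'}Q(s',a')\big).
\]
The \emph{standard assumptions} are that the step sizes $\mu\in[0,1]$ are chosen before the step is observed and that, almost surely, those of each reachable pair $(s,a)$ have infinite sum and a sum of squares bounded by a constant. Under them, $Q\to Q^*$ almost surely on the reachable pairs~\cite{tsitsiklis}.

\section{Problem Formulation}
We use the real-time model of~\cite{roy}. A TRM $\mathcal A$ has a finite set $U$ of states, an initial state $u_0$, and a set $X$ of $k\ge1$ clocks. A transition $\theta=(u,l,\psi,\rho,u')$ has a label $l$, a guard $\psi$ and a set $\rho\subseteq X$ of clocks to reset. A guard is a conjunction of constraints $x\bowtie n$, where ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $n\in\{0,\dots,M\}$ for an integer $M\ge1$. At most one transition is enabled for each state, label and valuation. If none is, a default transition of reward $0$ leads to a terminal state, in which all rewards are $0$. Transitions carry rewards $\Delta^\theta_r(\theta)(s,a,s')$ and states carry reward rates $\Delta^u_r(u)(s)$, all in $[-R,R]$.

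\paragraph{Interpretation on MDPs.}
The clocks start at $v_0=0$. In $(s_i,u_i,v_i)$ the agent picks a delay $d_i\in[0,M]$ and an action $a_i$, which lasts one further time unit. The machine fires the transition $\theta_i$ enabled by $L(s_i,a_i)$ at the valuation $v_i+d_i+1$ and applies its resets. The environment draws $s_{i+1}\sim T(s_i,a_i,\cdot)$. Let $t_0=0$ and $t_{i+1}=t_i+d_i+1$, and write $r_i=\Delta^\theta_r(\theta_i)(s_i,a_i,s_{i+1})$ and $w_i=\Delta^u_r(u_i)(s_i)$. The return of the trajectory $\zeta$ is
\begin{equation}\label{eq:G}
G^\zeta=\sum_{i\ge0}\gamma^{t_i}\Big[r_i+w_i\frac{1-\gamma^{d_i}}{\lambda}\Big]
=\sum_{i\ge0}\Big[r_i\gamma^{t_i}+\frac{w_i}{\lambda}\big(\gamma^{t_i}-\gamma^{t_{i+1}-1}\big)\Big].
\end{equation}
A bounded horizon is the special case in which $U$ includes a step counter.

Policies are measurable, and may be randomized and history-dependent. A policy is \emph{positional} if it is a deterministic function of $(s,u,v)$. Let $V^\pi(s)$ be the expected return from $(s,u_0,0)$ and let $V^*(s)=\sup_\pi V^\pi(s)$. We call $\pi$ \emph{$\varepsilon$-optimal} if $V^\pi(s)\ge V^*(s)-\varepsilon$ for all $s$. For an integer $\kappa\ge1$, a \emph{$\kappa$-policy} uses only delays that are multiples of the \emph{tick} $1/\kappa$, and $V^*_\kappa(s)$ is the supremum over such policies.

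\paragraph{Properties of the return.}
Put $B=2R/(1-\gamma)$. We regard \eqref{eq:G} as a function of an arbitrary sequence $(r_i,w_i,d_i)$ with $|r_i|,|w_i|\le R$ and $d_i\ge0$.

\begin{lemma}\label{lem:lip}
Every return satisfies $|G|\le B$. If two sequences have $(r_i,w_i)=(r'_i,w'_i)$ for all $i<N$, then
\[
|G-G'|\le3R\sum_{i<N}\gamma^i|d_i-d'_i|+2B\gamma^{t'_N}.
\]
This also holds for $N=\infty$, without the last term.
\end{lemma}
\begin{proof}
Since $t_i\ge i$, the transition rewards contribute at most $R/(1-\gamma)$ in absolute value. The state rewards contribute at most $R\int_0^\infty\gamma^t\,dt=R/\lambda\le R/(1-\gamma)$.

Let $G_{i+1}$ be the return of the suffix starting at step $i+1$. Then $\partial G/\partial d_i=\gamma^{t_i+d_i}(w_i-\lambda\gamma G_{i+1})$, which is at most $3R\gamma^i$ in absolute value. Change $d_i$ into $d'_i$ for $i<N$, one index at a time. The two series now share their first $N$ terms, and each tail is at most $B\gamma^{t'_N}$ in absolute value. The case $N=\infty$ follows by taking limits.
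\end{proof}

\begin{problem}
Given $\mathcal A$, $\gamma$, $\varepsilon$ and sampling access to $\mathcal M$, learn an $\varepsilon$-optimal policy, using as coarse a clock as possible.
\end{problem}

\section{The Real-time Clock Setting}\label{sec:rt}

\subsection{The Corner-Point Abstraction}
The abstraction of~\cite{roy} pairs a region with one of its corners. We encode the region by an ordering, and we spell out which successors are valid and how clocks beyond $M$ are treated.

A \emph{configuration} is a pair $c=(\alpha,\preceq)$. The \emph{corner} $\alpha$ maps $X$ to $\{0,\dots,M,\infty\}$, and a clock $x$ is \emph{active} if $\alpha(x)\ne\infty$. The relation $\preceq$ is a total preorder on the active clocks and a symbol $\bullet$, which stands for the present moment. If the active clocks form $m$ equivalence classes, they determine $2m+1$ linearly ordered \emph{positions}: the $m$ classes, and the $m+1$ \emph{slots} before, between and after them. Let $\sigma_c$ be the position of $\bullet$. In the initial configuration $c_0$, we have $\alpha=0$ and all elements are equivalent.

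A \emph{move} $(j,\sigma)$ consists of an integer delay $j\in\{0,\dots,M\}$ and a position $\sigma$, subject to
\begin{equation}\label{eq:valid}
\sigma\ge\sigma_c\ \text{ if }j=0,\qquad\sigma\le\sigma_c\ \text{ if }j=M.
\end{equation}
The difference $\sigma-\sigma_c\in\{-2k,\dots,2k\}$ corresponds to the successor index of~\cite{roy}.

\paragraph{Cross-product.}
The finite MDP $\Mca$ has states $\hat s=(s,u,c)$ and actions $\hat a=(j,\sigma,a)$, where $(j,\sigma)$ is a move. For an active clock $x$, let $\sgn(x)$ be $-1$, $0$ or $1$ according as $\sigma$ lies before, at or after the class of $x$. The machine fires the transition enabled by $L(s,a)$ when each active $x$ has value $\alpha(x)+j+1+\sgn(x)/2$ and each inactive clock exceeds $M$.

In the next configuration $c'$, the reset clocks have corner $0$. Every other clock has corner $\alpha(x)+j+1$, replaced by $\infty$ if this exceeds $M$. The new preorder places $\bullet$ and the reset clocks together at $\sigma$, leaves the other clocks in place, and drops the inactive ones. The environment moves according to $T$.

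With $r$ and $w$ as before, the step has reward $r+w(1-\gamma^j)/\lambda$ and discount $\gamma^{j+1}$. Hence the return of an abstract trajectory is \eqref{eq:G} with delays $j_i$ and \emph{nominal times} $\tau_i=\sum_{l<i}(j_l+1)$. We write $V^\pi_{ca}$ and $V^*_{ca}$ for values in $\Mca$, and abbreviate the argument $(s,u_0,c_0)$ to $s$.

\paragraph{Valuations near a corner.}
Given $c$ and a valuation $v$, define the \emph{offsets} $o(\bullet)=0$ and $o(x)=\alpha(x)-v(x)$ for active $x$. Let $O$ be the set of offsets. For $0<\delta\le1$, we write $v\in C_\delta(c)$ if the offsets are ordered exactly as $\preceq$ prescribes, $\diam O<\delta$, and $v(x)>M+1-\delta$ for every inactive $x$. Note that $v_0\in C_\delta(c_0)$.

For $v\in C_\delta(c)$, a real number $\eta$ \emph{realizes} the move $(j,\sigma)$ if it lies at position $\sigma$ among the offsets of the active clocks, $\diam(O\cup\{\eta\})<\delta$, and $j+\eta\in[0,M]$.

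\begin{example}\label{ex:asym}
Let $v(x)=2.1$, $v(y)=0.95$ and $\alpha=(2,1)$. The offsets are $-0.1$ and $0.05$, so $x\prec\bullet\prec y$. The class of $y$ is reached with $j=0$ and $\eta=0.05$. Reaching the class of $x$ needs $\eta=-0.1$, and hence $j\ge1$. In general, moving right takes at least one unit of nominal time and moving left takes at least two.
\end{example}

\begin{lemma}\label{lem:step}
Let $v\in C_\delta(c)$ and let $\eta$ realize $(j,\sigma)$. Then the action $(j+\eta,a)$ in $(s,u,v)$ and the action $(j,\sigma,a)$ in $(s,u,c)$ fire the same transition, and the successors satisfy $v'\in C_\delta(c')$. The new offsets are $0$ for the reset clocks and $o(x)-\eta$ for the other active clocks.
\end{lemma}
\begin{proof}
When the guards are tested, an active clock $x$ has value $\alpha(x)+j+1+(\eta-o(x))$. The last term lies in $(-\delta,\delta)$ and has sign $\sgn(x)$. So this value compares with every integer as $\alpha(x)+j+1+\sgn(x)/2$ does. Inactive clocks exceed $M$. Thus the same transition fires.

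The formula for the new offsets follows by subtraction. They lie in $(O\cup\{\eta\})-\eta$, so their diameter is below $\delta$, and they are ordered as in $c'$. A clock that becomes inactive has value above $M+1-\delta$, and one that stays inactive only grows.
\end{proof}

\subsection{Exactness for Every Discount Factor}
We round all times with one threshold $\xi$, as in~\cite{hmp}. The key point is that a suitable distribution of $\xi$ preserves every discount $\gamma^t$ in expectation.

\begin{lemma}\label{lem:round}
For every trajectory $\zeta$ and every $\xi\in(0,1)$, there is a trajectory $\zeta_\xi$ of $\Mca$ with the same $s_i,a_i,\theta_i$ and with nominal times $\tau_i=\lceil t_i-\xi\rceil$. Its $i$-th action is determined by $\xi$ and the prefix of $\zeta$ ending in $(d_i,a_i)$. If $\xi$ has density $\lambda\gamma^\xi/(1-\gamma)$ on $(0,1)$, then $\E_\xi[G^{\zeta_\xi}]=G^\zeta$.
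\end{lemma}
\begin{proof}
Let $e_i=t_i-\tau_i$, which lies in $I=(\xi-1,\xi]$. Put $j_i=\tau_{i+1}-\tau_i-1$ and $\eta_i=e_{i+1}-e_i$. Then $\tau_0=0$ and $d_i=j_i+\eta_i$. Rounding is monotone and commutes with integer shifts, so $0\le j_i\le M$.

We construct the configurations inductively, maintaining $v_i\in C_1(c_i)$ and $O_i+e_i\subseteq I$. Both hold for $i=0$. Let $\sigma_i$ be the position of $\eta_i$. If $j_i=0$ then $\eta_i\ge0$, and if $j_i=M$ then $\eta_i\le0$, so \eqref{eq:valid} holds. The finite set $(O_i\cup\{\eta_i\})+e_i$ lies in $I$, and so has diameter below $1$. Thus $\eta_i$ realizes $(j_i,\sigma_i)$. By Lemma~\ref{lem:step} the same transition fires, $v_{i+1}\in C_1(c_{i+1})$, and $O_{i+1}+e_{i+1}\subseteq(O_i\cup\{\eta_i\})+e_i\subseteq I$.

Now write $t=n+f$, with $n$ an integer and $0\le f<1$. Then $\lceil t-\xi\rceil$ is $n+1$ if $\xi<f$, and $n$ otherwise. Since $\Pr(\xi<f)=(1-\gamma^f)/(1-\gamma)$,
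\[
\E_\xi\big[\gamma^{\lceil t-\xi\rceil}\big]=\gamma^n\big(1-(1-\gamma)\Pr(\xi<f)\big)=\gamma^t.
\]
The second form of \eqref{eq:G} is linear in the numbers $\gamma^{t_i}$, and $\zeta$ and $\zeta_\xi$ have the same coefficients $r_i,w_i$. As $\tau_i\ge i$, we may take expectations term by term.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $s$, we have $V^*(s)\le V^*_{ca}(s)$.
\end{lemma}
\begin{proof}
Fix $\xi$ and a policy $\pi$, and let $\zeta$ be generated by $\pi$. Let $\hat s_i$ and $\hat r_i$ be the states and step rewards of $\zeta_\xi$. Given $\zeta$ up to $(d_i,a_i)$, the $i$-th abstract state and action are fixed, and $s_{i+1}\sim T(s_i,a_i,\cdot)$. By the Bellman equation of $\Mca$,
\begin{equation}\label{eq:mart}
\sum_{i<n}\gamma^{\tau_i}\hat r_i+\gamma^{\tau_n}V^*_{ca}(\hat s_n)
\end{equation}
is therefore a bounded supermartingale. Letting $n\to\infty$ gives $\E_\pi[G^{\zeta_\xi}]\le V^*_{ca}(s)$. Averaging over $\xi$, Lemma~\ref{lem:round} and Fubini's theorem give $V^\pi(s)\le V^*_{ca}(s)$.
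\end{proof}

\paragraph{Lifting.}
Let $\pi$ be a deterministic positional policy of $\Mca$ and let $0<\delta\le1/2$. A valuation $v\in C_\delta(c)$ then determines $c$: the active clocks are those below $M+1/2$, and their corners are the nearest integers. If $\pi(s,u,c)=(j,\sigma,a)$, the lifted policy plays $(j+\eta,a)$ in $(s,u,v)$, where $\eta$ is chosen as follows.
\begin{itemize}
\item If $\sigma=\sigma_c$, then $\eta=0$.
\item If $\sigma$ is a class, then $\eta$ is its offset.
\item Otherwise $\sigma$ is a slot not containing $\bullet$, and $\eta$ is taken from its \emph{target interval}. This is $(\max O-\delta,\min O)$ for the first slot and $(\max O,\min O+\delta)$ for the last slot. For any other slot, it is the corresponding open interval between consecutive elements of $O$.
\end{itemize}
Target intervals are nonempty because $\diam O<\delta$. Every such $\eta$ realizes the move: the position and diameter are right by construction, and $j+\eta\in[0,M]$ follows from $|\eta|<1$ and \eqref{eq:valid}. The \emph{midpoint lift} $\pi_\delta$ takes the midpoint of the target interval. It is positional.

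\begin{lemma}\label{lem:lift}
For every $s$, we have $|V^{\pi_\delta}(s)-V^\pi_{ca}(s)|\le3R\delta/(1-\gamma)$.
\end{lemma}
\begin{proof}
Run both policies with the same environment outcomes. By Lemma~\ref{lem:step} and induction, $v_i\in C_\delta(c_i)$ for all $i$, the same transitions fire, and $|d_i-j_i|<\delta$. Apply Lemma~\ref{lem:lip} with $N=\infty$.
\end{proof}

\begin{theorem}\label{thm:exact}
For every $\gamma\in(0,1)$, every environment and every TRM, $V^*(s)=V^*_{ca}(s)$ for all $s$. Moreover, run Q-learning on $\Mca$ under the standard assumptions. Almost surely, from some update on, every greedy policy $\pi$ has the following property: for every $\varepsilon>0$, its midpoint lift with $\delta=\min\{1/2,(1-\gamma)\varepsilon/(3R)\}$ is $\varepsilon$-optimal.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lift} to an optimal policy of $\Mca$ and let $\delta\to0$. This gives $V^*\ge V^*_{ca}$, and Lemma~\ref{lem:upper} gives equality. Since $\Mca$ is finite and $Q\to Q^*$ almost surely (Section~\ref{sec:q}), every greedy policy is eventually optimal in $\Mca$. Lemma~\ref{lem:lift} completes the proof.
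\end{proof}

\section{The Finite-Resolution Setting}\label{sec:grid}
The midpoint lift may need ever finer delays. We now fix $\kappa$ and study the \emph{loss} $V^*(s)-V^*_\kappa(s)$. Let $\Lambda_k(\kappa)$ be its supremum over all environments, initial states and $k$-clock TRMs with $R=1$, and put
\[
\beta=\frac{\lambda}{\lambda+\ln\varphi}.
\]

\subsection{The Fibonacci Lift}
By Example~\ref{ex:asym}, room to the left of the present moment is used up more slowly than room to the right. We should therefore split target intervals unevenly.

Assume $\kappa^{-\beta}\le1/8$. Set $H=\lceil\ln\kappa/(\lambda+\ln\varphi)\rceil\ge1$ and $\delta=F_{H+3}/\kappa$. Since $F_{H+3}\le2\varphi^H\le2\varphi\kappa^{1-\beta}$, we have
\begin{equation}\label{eq:params}
\gamma^H\le\kappa^{-\beta},\qquad\delta\le4\kappa^{-\beta}\le1/2.
\end{equation}
The \emph{Fibonacci lift} $\pi^\kappa$ follows the lifting rule with this $\delta$. In a target interval of $g\ge2$ ticks, it puts $\eta$ at $F_m$ ticks from the left end, where $m\ge1$ is the largest index with $F_{m+2}\le g$. Consequently, for every $m\ge1$,
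\begin{equation}\label{eq:split}
g\ge F_{m+2}\ \Longrightarrow\ \text{the left part has at least $F_m$ ticks and the right part at least $F_{m+1}$.}
\end{equation}
If $g<2$, or if $v$ lies in no set $C_\delta(c)$, the lift plays delay $0$ and a fixed action. It is a positional $\kappa$-policy.

\begin{lemma}\label{lem:fib}
If $\kappa^{-\beta}\le1/8$, then $|V^{\pi^\kappa}(s)-V^\pi_{ca}(s)|\le16R\kappa^{-\beta}/(1-\gamma)$ for every $s$.
\end{lemma}
\begin{proof}
Couple the real and abstract trajectories for as long as the moves are realized, and measure lengths in ticks. A \emph{gap} is an interval between consecutive elements of $O$. It is \emph{left} or \emph{right} according to its side of $0$. There is also an \emph{outer gap} of length $\delta-\diam O$, which is the length of the target intervals of the first and last slots.

We claim that, while $n=H-\tau_i\ge1$, all earlier moves have been realized and
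\[
(I_n)\qquad\text{left gaps have length}\ge F_{n+2},\qquad\text{right gaps and the outer gap have length}\ge F_{n+3}.
\]
Initially $O=\{0\}$ and the outer gap has length $F_{H+3}$, so $(I_H)$ holds.

Suppose $(I_n)$ holds with $n\ge1$. All gaps have length at least $F_3=2$, so the next move $(j,\sigma)$ is realized by some $\eta$. Let $n'=n-j-1$ and suppose $n'\ge1$. We check $(I_{n'})$ for the set $O\cup\{\eta\}$ with origin $\eta$. A gap that is not split has length at least $F_{n+2}\ge F_{n'+3}$, which suffices on either side. If a gap is split, we apply \eqref{eq:split}.
\begin{itemize}
\item Suppose the target interval is a right gap or belongs to the last slot. Its left part has length at least $F_{n+1}\ge F_{n'+2}$ and becomes a left gap. Its right part has length at least $F_{n+2}\ge F_{n'+3}$ and becomes a right gap or the outer gap.
\item Suppose it is a left gap. Then $\eta<0$, so $j\ge1$ and $n'\le n-2$. The left part has length at least $F_n\ge F_{n'+2}$, and the right part at least $F_{n+1}\ge F_{n'+3}$.
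\item Suppose it belongs to the first slot. Again $n'\le n-2$. The two parts become the outer gap and a right gap, and both have length at least $F_{n+1}\ge F_{n'+3}$.
\end{itemize}
By Lemma~\ref{lem:step}, the new offset set arises from $O\cup\{\eta\}$ by deleting some points other than $\eta$ and translating. A deletion merges two gaps on the same side of $\eta$, or merges a gap into the outer gap. This preserves $(I_{n'})$ and proves the claim.

Let $N$ be the first index with $\tau_N\ge H$. Steps $0,\dots,N-1$ fire the same transitions in both trajectories and have $|d_i-j_i|<\delta$. By Lemma~\ref{lem:lip}, the returns differ by at most $(3\delta+4\gamma^H)R/(1-\gamma)$. Now use \eqref{eq:params}.
\end{proof}

\subsection{A Matching Lower Bound}
We now make Example~\ref{ex:intro} precise. The environment has one action and two states, labeled \texttt{high} and \texttt{low}. Independently of the past, the next state is \texttt{high} with probability $\varphi^{-1}$ and \texttt{low} with probability $\varphi^{-2}$.

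For an integer $H\ge1$, the machine $\mathcal A_H$ has three clocks. Its control state stores an assignment of the names $x,y,z$ to these clocks, and integers $n_x,n_y,h$. It performs \emph{start} once and then repeats \emph{rounds} forever. A round consists of \emph{open}, then \emph{high} or \emph{low} steps as dictated by the label for as long as $h<H$, and then \emph{renew-$x$} and \emph{renew-$y$}. Labels are ignored in all other steps.

\begin{center}
\begin{tabular}{lllcl}
\toprule
Step & Guard & Reset & Length & Update after the reset\\
\midrule
start & $1<x<2$ & $y$ & 1 & \\
open & $x>3\wedge y<2$ & $z$ & 2 & $(n_x,n_y,h):=(3,2,0)$\\
high & $z>1\wedge y<n_y+1$ & $x$ & 1 & swap names $x,z$; $(n_x,n_y,h):=(1,n_y+1,h+1)$\\
low & $x>n_x+2\wedge z<2$ & $y$ & 2 & swap names $y,z$; $(n_x,n_y,h):=(n_x+2,2,h+2)$\\
renew-$x$ & $x=n_x+2$ & $x$ & 2 & \\
renew-$y$ & $y=n_y+3$ & $y$ & 1 & \\
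\bottomrule
\end{tabular}
\end{center}

Each listed transition pays $1$, and all state rewards are $0$. Violating a guard is a \emph{failure} and leads to the terminal state. The lengths are used only in the analysis. A round has total length at most $H+6$, and all constants are at most $H+6$, so the machine is finite.

\begin{lemma}\label{lem:lower}
For $\mathcal A_H$, either initial state $s$, and all integers $N,\kappa\ge1$,
\[
V^*(s)-V^*_\kappa(s)\ge\min\Big\{\frac{\gamma(1-\gamma)\varphi^{NH}}{2\kappa},\ \frac{\gamma^{1+N(H+6)}}{4(1-\gamma)}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\tau_i$ be the total length of the first $i$ steps. It depends only on the labels, so we can define it even after a failure. Call $t_i-\tau_i$ the \emph{phase} of the time $t_i$. The phase $e_x$ of the clock named $x$ is the phase of its last reset, and its \emph{age} is the total length of the steps since then; likewise for $y$ and $z$. If a step of length $\ell$ ends at phase $e$, a clock of age $n$ and phase $e_x$ is tested at the value $n+\ell+e-e_x$.

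Before \emph{open}, the ages of $x,y$ are $1,0$. Before \emph{high}, \emph{low} and \emph{renew-$x$}, the ages of $x,y,z$ are $n_x,n_y,0$. The steps therefore act on phases as follows.
\begin{itemize}
\item \emph{Start} requires $0<d_0<1$ and creates the \emph{window} $(e_x,e_y)=(0,d_0)$.
\item \emph{Open} requires $e_x<e<e_y$ and sets $e_z=e$.
\item \emph{High} replaces the window by $(e_z,e_y)$, and \emph{low} replaces it by $(e_x,e_z)$. Both require $e$ to lie strictly inside the new window, and $e$ becomes the new $e_z$.
\item The renewals require $e=e_x$ and $e=e_y$, respectively, and leave the window unchanged.
\end{itemize}
Until a failure, all phases thus lie in $[0,d_0]$. The delay of a step is $\ell-1$ plus the change in phase. Steps of length $1$ increase the phase, so every required delay lies in $(0,2)$ and is available. Hence, for every $d_0\in(0,1)$, a real-time policy can avoid failure forever. Letting $d_0\to0$ gives $V^*(s)\ge\E\sum_i\gamma^{\tau_i}$. For every policy $\pi$, therefore,
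\begin{equation}\label{eq:loss}
V^*(s)-V^\pi(s)\ge\E\sum_{i\ge0}\big(\gamma^{\tau_i}-r_i\gamma^{t_i}\big).
\end{equation}
Every term is nonnegative, since $r_i\in\{0,1\}$ and $r_i=1$ implies $t_i\ge\tau_i$.

Let $\pi$ be a $\kappa$-policy, and condition on $d_0$. A failure by the end of round $N$ forfeits all rewards after that round. Since lengths are at most $2$, the sum in \eqref{eq:loss} is then at least
\begin{equation}\label{eq:fail}
\frac{\gamma^{1+N(H+6)}}{1-\gamma^2}\ge\frac{\gamma^{1+N(H+6)}}{2(1-\gamma)}.
\end{equation}
This settles the case $d_0\notin(0,1)$, so assume $d_0\in(0,1)$. The term $i=1$ is at least $\gamma(1-\gamma^{d_0})\ge\gamma(1-\gamma)d_0$, by concavity. This settles the case $d_0\ge\varphi^{NH}/(2\kappa)$.

In the remaining case, let $W$ be the total length of the high and low steps so far. Let $Z=(e_y-e_x)\varphi^W$ before a failure, and $Z=0$ after it. After \emph{start}, $Z=d_0$. The label of a high or low step is drawn after $e_x,e_z,e_y$ have been fixed. Conditionally on everything before this draw, the expectation of $Z$ after the step is at most
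\[
\varphi^{-1}(e_y-e_z)\varphi^{W+1}+\varphi^{-2}(e_z-e_x)\varphi^{W+2}=(e_y-e_x)\varphi^W.
\]
No other step increases $Z$, so $Z$ is a nonnegative supermartingale. The end of round $N$ is a bounded stopping time. If no failure has occurred by then, $W\ge NH$ and $e_y-e_x\ge1/\kappa$. This event thus has probability at most $\kappa d_0\varphi^{-NH}<1/2$, and \eqref{eq:fail} gives the claim.
\end{proof}

\begin{theorem}\label{thm:golden}
For all $\gamma\in(0,1)$, $k\ge3$ and $\kappa\ge1$,
\[
\frac{\gamma^8}{32}\cdot\frac{\kappa^{-\beta}}{1-\gamma}\ \le\ \Lambda_k(\kappa)\ \le\ 32\cdot\frac{\kappa^{-\beta}}{1-\gamma}.
\]
If $\kappa^{-\beta}\le1/8$, the upper bound is met by the Fibonacci lift of the policy learned in Theorem~\ref{thm:exact}; otherwise it is met by every policy. Moreover, for every $\beta'>\beta$, there is a single three-clock instance whose loss is $\Omega(\kappa^{-\beta'})$ as $\kappa\to\infty$.
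\end{theorem}
\begin{proof}
If $\kappa^{-\beta}\le1/8$, the upper bound follows from Lemma~\ref{lem:fib} and Theorem~\ref{thm:exact}. Otherwise it exceeds $2B$ and is trivial.

For the lower bound, apply Lemma~\ref{lem:lower} with $N=1$ and
\[
H=\Big\lceil\frac{\ln\big(\kappa/(1-\gamma)^2\big)}{\lambda+\ln\varphi}\Big\rceil.
\]
Then $(\varphi/\gamma)^H\ge\kappa/(1-\gamma)^2$, so the second term of the minimum is the smaller one. Also $\gamma^H\ge\gamma\,\kappa^{-\beta}(1-\gamma)^{2\beta}$. The loss is therefore at least
\[
\frac{\gamma^8(1-\gamma)^{2\beta}}{4}\cdot\frac{\kappa^{-\beta}}{1-\gamma}.
\]
The inequality $\ln(1/q)\le(1-q)/\sqrt q$, applied to $q=\gamma$ and $q=1-\gamma$, gives $\lambda\ln\frac1{1-\gamma}\le\sqrt{\gamma(1-\gamma)}\le\frac12$. As $\beta\le\lambda/\ln\varphi$, we obtain $(1-\gamma)^{2\beta}\ge\exp(-1/\ln\varphi)>1/8$.

For the last claim, fix $H$ and let $N=\lceil\ln\kappa/(H\ln\varphi+(H+6)\lambda)\rceil$ for $\kappa\ge2$. Then
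\[
\frac{\varphi^{NH}}{\kappa}\ge\gamma^{N(H+6)}\ge\gamma^{H+6}\kappa^{-\beta_H},\qquad\text{where }\beta_H=\frac{(H+6)\lambda}{H\ln\varphi+(H+6)\lambda}.
\]
So $\mathcal A_H$ has loss $\Omega(\kappa^{-\beta_H})$, and $\beta_H\to\beta$ as $H\to\infty$.
\end{proof}

\subsection{Few Clocks and Deterministic Environments}
The slow rate of Theorem~\ref{thm:golden} needs both a third clock and randomness.

\begin{theorem}\label{thm:few}
Fix $\gamma$. As $\kappa\to\infty$, we have $\Lambda_1(\kappa)=\Theta(1/\kappa)$ and $\Lambda_2(\kappa)=\Theta((\log\kappa)/\kappa)$. Over deterministic environments, the worst-case loss is $\Theta((\log\kappa)/\kappa)$ for every $k\ge2$.
\end{theorem}
\begin{proof}
For the upper bounds, let $\kappa$ be large and let $H=\lceil\ln\kappa/\lambda\rceil$, so that $\gamma^H\le1/\kappa$. We follow an optimal policy of $\Mca$, whose value is $V^*$ by Theorem~\ref{thm:exact}. In the first two cases we realize its moves with $\delta=1/2$ and measure offsets in ticks.

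\emph{One clock.} Take $\eta=0$ if $\sigma=\sigma_c$. Otherwise take whichever of $o(x)-1$, $o(x)$, $o(x)+1$ lies at $\sigma$. An active clock then always has offset in $\{-1,0,1\}$, so every move is realized, with $|\eta|\le2$. By Lemma~\ref{lem:lip}, the loss is $O(1/\kappa)$.

\emph{Two clocks.} If $j=M$ or no clock is active, the outcome of the move does not depend on $\sigma$, and we take $\sigma=\sigma_c$ and $\eta=0$. Otherwise, with $D=H+1$, choose $\eta$ as follows.
\begin{itemize}
\item At a class, take its offset. In the last slot, take $\max O+D$.
\item In the first slot, take $0$ if $\sigma=\sigma_c$, and $\min O-D$ otherwise.
\item Between the clock offsets $o_1<o_2$, take $o_2-1$ if the transition about to fire resets the clock at $o_2$, and $o_1+1$ otherwise.
\end{itemize}
We claim that three properties hold before each step $i<H$:
\begin{itemize}
\item[(a)] distinct clock offsets are at least $D-i$ apart;
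\item[(b)] if $\bullet$ strictly precedes all active clocks, it is at least $D-i$ away from them;
\item[(c)] if $\bullet$ lies strictly between two clocks, it is one tick after the first.
\end{itemize}
They hold initially. Given them, the middle slot has room because $D-i\ge2$, and (c) ensures $\eta\ge0$ there when $j=0$. The diameter grows by at most $D$ per step and $HD<\kappa/2$, so the move is realized, with $|\eta|\le(i+1)D$.

To see that the properties persist, we use the coordinates before translation by $\eta$. If $j=M$ or no clock was active, only the point $\eta$ remains. After a move to a class, all remaining points are old clock offsets. After a move to the first or last slot, $\eta$ is extreme and at least $D-i$ away from the old clock offsets. After a move to the middle slot, either all remaining points lie in $\{o_1,o_2-1\}$, or $\bullet$ is at $o_1+1$ and the clock offsets lie in $\{o_1,o_2\}$ or in $\{o_1+1,o_2\}$. In each case (a)--(c) hold for $i+1$. Lemma~\ref{lem:lip} with $N=H$ now bounds the loss by $3\sum_i\gamma^i(i+1)D/\kappa+2B/\kappa=O((\log\kappa)/\kappa)$.

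\emph{Deterministic environments.} The midpoint lift with $\delta=1/(2H)$ has a single trajectory. Its phases $e_i=t_i-\tau_i$, for $i\le H$, differ pairwise by less than $1$. Replace $e_i$ by $(\operatorname{rank}e_i-\operatorname{rank}e_0)/\kappa$, where ranks are taken among the distinct phases. This keeps their order, and keeps their differences below $1$. It therefore preserves every comparison of a difference $t_i-t_{i'}$ with an integer, hence all guards and the constraints $0\le d_i\le M$. Now $|d_i-j_i|\le H/\kappa$ for $i<H$, and Lemma~\ref{lem:lip} gives loss $O((\log\kappa)/\kappa)$.

\emph{Lower bounds.} We use an environment with one state and one action, and no state rewards. With one clock, pay $1$ for a first transition with guard $x>1$, pay $1$ for a second unguarded transition, and stop. The loss is $\gamma(1-\gamma^{1/\kappa})\ge\gamma(1-\gamma)/\kappa$.

With two clocks we use the shrinking-window loop of~\cite{ad,aky}. Perform \emph{start}, and then repeat two steps: one of length $2$ with guard $x>3\wedge y<2$ that resets $x$, and one of length $1$ with guard $y=3$ that resets $y$. Each step pays $1$. In terms of phases, each repetition moves $e_x$ strictly into $(e_x,e_y)$ and keeps $e_y=d_0$. Inequality \eqref{eq:loss} holds as before. A $\kappa$-policy with $d_0=g/\kappa\in(0,1)$ cannot complete $g$ repetitions, so it loses at least $\max\{\gamma(1-\gamma)g/\kappa,\gamma^{1+3g}\}$. If $g\ge\ln\kappa/(6\lambda)$, the first term is $\Omega((\log\kappa)/\kappa)$. Otherwise the second is at least $\gamma\kappa^{-1/2}$. Any other $d_0$ fails at once and loses at least $1$.
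\end{proof}

\section{Counterfactual Imagining with Finitely Many Samples}\label{sec:ci}
Suppose that $\mathcal A$ and $L$ are known and that we can sample $T(s,a,\cdot)$ for any $(s,a)$. One sample then serves every abstract pair $(\hat s,\hat a)$ with components $s$ and $a$. We apply the variance-reduced method of Sidford et al.~\cite{sidford} to such shared samples. Since their theorem assumes independent samples and a uniform discount, we give the argument.

Let $K$ be the number of state-action pairs of $\Mca$. There are at most $(M+2)^k(k+1)^{k+1}$ configurations, so $\ln K=O(\ln(|S||A||U|)+k\ln(2kM))$.

We use a standard consequence of the empirical Bernstein bounds in~\cite[Theorems~4 and~10]{mp}. Given $x\ge1$ and $m\ge2$ independent copies of a variable $Y\in[-B,B]$, one can compute a \emph{lower estimate} $\underline Y$ such that, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:bern}
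0\le\E Y-\underline Y\le O\big(\sd(Y)\sqrt{x/m}+Bx/m\big).
\end{equation}
Here $\sd$ is the standard deviation. All implied constants in this section are absolute.

\begin{theorem}\label{thm:samples}
Let $0<\varepsilon\le R$, $0<p<1$ and $\iota=\ln(KB/(\varepsilon p))$. A positional $\varepsilon$-optimal real-time policy can be learned, with probability at least $1-p$, from
\[
O\Big(\frac{|S||A|\,\iota}{(1-\gamma)^3}\Big(\frac{R^2}{\varepsilon^2}+\ln\frac B\varepsilon\Big)\Big)
\]
samples of the environment.
\end{theorem}
\begin{proof}
For a function $V$ from abstract states to $[-B,B]$, let $Y_V(\hat s,\hat a)=\hat r+\gamma^{j+1}V(\hat s')$ be the random one-step target. Since $|\hat r|\le(1-\gamma^{j+1})B$, we have $|Y_V|\le B$. Call $(V,\pi)$ \emph{$\omega$-certified} if $V(\hat s)\le\E Y_V(\hat s,\pi(\hat s))$ for all $\hat s$ and $V^*_{ca}-V\le\omega$. The first condition implies $V\le V^\pi_{ca}\le V^*_{ca}$. The constant $-B$, with any policy, is $2B$-certified.

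An \emph{epoch} starts from an $\omega$-certified pair $(V_0,\pi_0)$ and halves $\omega$. For a large constant $C$, put
\[
n=\Big\lceil\frac3{1-\gamma}\Big\rceil,\qquad m'=\Big\lceil\frac{C\iota}{(1-\gamma)^2}\Big\rceil,\qquad m=m'+\Big\lceil\frac{C\iota B^2}{(1-\gamma)\omega^2}\Big\rceil.
\]
Draw $m$ samples for each $(s,a)$ and compute the lower estimates $\underline Y_{V_0}$. Then, for $i=1,\dots,n$, draw $m'$ fresh samples for each $(s,a)$ and set
\[
Q_i=\underline Y_{V_0}+\big(\text{sample mean of }Y_{V_{i-1}}-Y_{V_0}\big)-(1-\gamma)\omega/16.
\]
Wherever $\max_{\hat a}Q_i(\hat s,\hat a)>V_{i-1}(\hat s)$, take this maximum as $V_i(\hat s)$ and a maximizer as $\pi_i(\hat s)$. Elsewhere keep the old value and action.

As long as $V_0\le V_{i-1}\le V^*_{ca}$, the difference $Y_{V_{i-1}}-Y_{V_0}$ lies in $[0,\omega]$, so Hoeffding's inequality applies to its sample mean. Over $\lceil\log_2(4B/\varepsilon)\rceil$ epochs there are $O(K(B/\varepsilon)^2)$ estimates. Apply a union bound, which needs no independence between abstract pairs. With probability at least $1-p$, inequality \eqref{eq:bern} holds throughout with $x=O(\iota)$, and every sample mean has error at most $(1-\gamma)\omega/16$. As $\sd(Y_{V_0})\le\sd(Y_{V^*_{ca}})+\omega$, we get
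\[
0\le\E Y_{V_{i-1}}-Q_i\le\frac{(1-\gamma)\omega}8+O\Big(\big(\sd(Y_{V^*_{ca}})+\omega\big)\sqrt{\iota/m}+B\iota/m\Big).
\]
The left inequality and $V_i\ge V_{i-1}$ preserve the first condition of certification. So $V_0\le V_i\le V^*_{ca}$, by induction.

Let $\pi^*$ be optimal in $\Mca$. Using $V_i(\hat s)\ge Q_i(\hat s,\pi^*(\hat s))$ and unrolling the right inequality along $\pi^*$, we obtain
\begin{equation}\label{eq:epoch}
V^*_{ca}-V_n\le\gamma^n\omega+\frac\omega8+O\Big(\Sigma\sqrt{\iota/m}+\frac{\omega\sqrt{\iota/m}+B\iota/m}{1-\gamma}\Big).
\end{equation}
Here $\Sigma$ is the maximum over starting states of $\E_{\pi^*}\sum_i\gamma^{\tau_i}\nu_i$, where $\nu_i=\sd\big(Y_{V^*_{ca}}(\hat s_i,\pi^*(\hat s_i))\big)$. Under $\pi^*$, the process \eqref{eq:mart} is a martingale, so $\E\sum_i\gamma^{2\tau_i}\nu_i^2=\operatorname{Var}(G)\le B^2$. The Cauchy--Schwarz inequality on the first $n$ terms and the Markov property give $\Sigma\le\sqrt nB+\gamma^n\Sigma$. Since $\gamma^n\le e^{-3}<1/8$, we have $\Sigma\le2\sqrt nB$.

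By the choice of $m$, and since $\omega\le2B$, the last term of \eqref{eq:epoch} is $O(\omega/\sqrt C)$. This is at most $\omega/4$ for large $C$, so $(V_n,\pi_n)$ is $\omega/2$-certified.

After the last epoch, $\omega\le\varepsilon/2$. By Theorem~\ref{thm:exact} and Lemma~\ref{lem:lift}, the midpoint lift with $\delta=(1-\gamma)\varepsilon/(6R)$ is $\varepsilon$-optimal. Summing $|S||A|(m+nm')$ over the epochs gives the stated bound.
\end{proof}

\section{Technical Discussion of Related Works}\label{sec:disc}

\subsection{Comparison with the Original Analysis of TRMs}
\begin{itemize}
\item The proof in~\cite{roy} approximates the return by an affine function of the times $t_i$, which forces $\gamma$ toward $1$. The return is exactly linear in the numbers $\gamma^{t_i}$, and Lemma~\ref{lem:round} preserves these in expectation. Our rounding never looks ahead, so it turns policies into policies.
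\item Roy et al.\ observe that uniform discretization grows with $\kappa$. Lemma~\ref{lem:lower} shows how large $\kappa$ must be, even for the one machine $\mathcal A_1$. For $\gamma\ge1/2$, take $N=\lfloor1/\lambda\rfloor$. The second term of the minimum then exceeds $10^{-4}/(1-\gamma)$, so a loss of at most this amount requires $\kappa\ge(1-\gamma)^2\varphi^{\lfloor1/\lambda\rfloor}$. This is exponential in the effective horizon, while $\Mca$ has constant size.
\end{itemize}

\subsection{Comparison with Search Trees and Untimed RL}
\begin{itemize}
\item Fibonacci splitting is the classical way to search when the two branches cost $1$ and $2$; see~\cite{horibe}. The supermartingale in Lemma~\ref{lem:lower} is a form of the corresponding Kraft inequality. What we add is that the unit duration of actions creates exactly these costs, and that one positional rule handles any number of clocks.
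\item Ordinary MDPs already require $\Omega(|S||A|R^2/((1-\gamma)^3\varepsilon^2))$ samples~\cite{amk,sidford}. Theorem~\ref{thm:samples} exceeds this only by logarithmic factors and the factor $\ln K$, which is nearly linear in the number of clocks. Its running time and memory still grow with $K$.
\end{itemize}

\section{Conclusion}
Learning on the corner-point abstraction of a TRM loses no value, whatever the discount factor. The learned policy can be run on a clock of resolution $1/\kappa$ with a loss of optimal worst-case order, and with three or more clocks this order is governed by the golden ratio.

Two questions remain. Our lower bound reaches the exponent $\beta$ by letting the machine grow, and it would be useful to compute the exact exponent of a given TRM. We also do not know whether the factor $k\ln(2kM)$ in the sample bound is necessary.

\end{document}
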